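\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\CR}{\textsc{cr}}

\begin{document}

\title{A Short and Tight Analysis of Greedy Speed Scaling Under a Peak Age of Information Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node receives packets of $W$ bits at arbitrary times, and must forward enough of them to keep the age of information (AoI) at a monitor below $D$ over a known finite horizon. Its speed is unrestricted, and its power is an increasing convex function $P$ of the speed, with $P(0)=0$. Saurav and Vaze proved that the competitive ratio of their greedy policy for minimizing energy lies between $1.5P(3\hat s)/P(1.5\hat s)$ and $2P(3\hat s)/P(\hat s)+1$, where $\hat s=W/D$. We prove this theorem by a single counting argument that needs no structural property of an optimal schedule. The argument is tight. In the worst case over feasible inputs, with the horizon included in the input, the ratio is exactly the largest of $2P(3\hat s)/(3P(\hat s))$, $1.5P(3\hat s)/P(1.5\hat s)$ and $4$. We also recover their lower bound for all deterministic causal policies, using inputs with only two packets.
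\end{abstract}

\section{Introduction}

A monitor that acts on status updates needs those updates to be recent. The \emph{age of information} (AoI) \cite{kaul} measures this: it is the age of the newest update that the monitor holds. Sending faster lowers the AoI, but when power is convex in speed, it also raises the energy spent per bit.

Saurav and Vaze \cite{sv} posed this tradeoff as an online problem. Packets of $W$ bits appear at a node at times that are not known beforehand. The node chooses which packets to send and how fast, and it draws power $P(s)$ at speed $s$. The AoI must stay below $D$ throughout $[0,T]$. A causal policy is judged by its competitive ratio, the worst case of its energy divided by the offline optimum. The main theorem of \cite{sv} (Theorem 2 there) concerns a greedy policy $\pi^g$ that sends the newest packet at speed $3W/D$, or faster if the AoI constraint requires it. With $\hat s=W/D$, it states that
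\begin{align}\label{eq:sv}
\frac{1.5P(3\hat s)}{P(1.5\hat s)}\le \CR_{\pi^g}\le \frac{2P(3\hat s)}{P(\hat s)}+1 .
\end{align}
This paper gives a simpler proof of \eqref{eq:sv}, which also closes the gap between its two sides.

\subsection{Prior Work}

\paragraph{Speed Scaling with Deadlines}
Yao, Demers and Shenker \cite{yds} introduced energy minimization for jobs with deadlines. For $P(s)=s^\alpha$, one of their online policies was shown to be $\alpha^\alpha$-competitive in \cite{bkp}, and the case where all jobs have windows of equal length is studied in \cite{bamas}. In these works every job must be completed. Under an AoI constraint, two policies may send different packets and therefore face different deadlines. Hard peak AoI constraints also appear in \cite{zhang}, in a slotted model where several sensors share a link.

\paragraph{The Known Analysis of $\pi^g$}
The only proof of \eqref{eq:sv} that we know of is the original one \cite{sv}. It defines periods and frames from an optimal offline policy. It then shows that this policy sends each packet at constant speed, never interrupts, and makes one delivery per frame. Next, the packets of $\pi^g$ are split by speed. Those sent at speed $3\hat s$ are bounded through the length of the horizon, while each faster one is matched to a distinct and equally expensive packet of the optimal policy. Finally, the two estimates are combined.

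\paragraph{Ideas Reused Here}
The model, its deadline form and the policy $\pi^g$ are all from \cite{sv}. Our Proposition \ref{prop:greedy} recasts the observation \cite[Proposition 2]{sv} that $\pi^g$ exceeds speed $3\hat s$ only after $2D/3$ time units without arrivals. One of our three tight inputs is a small shift of the example in \cite{sv}. Lower bounds from two inputs with a common prefix are standard, and are used in both \cite{sv} and \cite{bamas}. Apart from elementary facts about convex functions, everything we need is proved below.

\subsection{Our Contributions}

Our results are for the base model of \cite{sv}: equal packet sizes, no speed limit, and increasing convex $P$ with $P(0)=0$. Competitive ratios are worst cases over all feasible inputs, including the horizon and the initial AoI.

1) We prove \eqref{eq:sv} by comparing $\pi^g$ with an arbitrary feasible policy. If that policy delivers two successive packets generated $\ell$ apart, it has at most $D-\ell$ time units to send the second one. Between the two generation times, $\pi^g$ starts at most $\lceil 3\ell/D\rceil\le3$ transmissions, and we charge them to that second packet. This one charge replaces the frames, the structure of the optimal policy, the split by speed and the matching.

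2) The same count determines the competitive ratio (Theorem \ref{thm:main}):
\begin{align}\label{eq:exact}
\CR_{\pi^g}=\max\left\{\frac{2P(3\hat s)}{3P(\hat s)},\ \frac{1.5P(3\hat s)}{P(1.5\hat s)},\ 4\right\}.
\end{align}
For $P(s)=s^2$, \eqref{eq:sv} places the ratio between $6$ and $19$, and \eqref{eq:exact} shows that it is $6$.

3) We reprove the companion lower bound \cite[Theorem 1]{sv} for all deterministic causal policies, using two packets and one threshold (Theorem \ref{thm:lb}). The proof of \eqref{eq:sv} does not depend on this part.

\section{System Model}\label{sec:model}

Packets of $W$ bits are generated at times $0\le t_1<t_2<\cdots$, finitely many of them in $[0,T]$. The monitor initially holds a packet $0$ with generation time $t_0=-\Delta(0)$, where $0\le\Delta(0)<D$. A packet can be sent from its generation time onward, and it counts as delivered at the instant its last bit is sent. Let $\mu(t)$ be the largest generation time among the packets that the monitor holds at time $t$. The AoI is $\Delta(t)=t-\mu(t)$. Packet $j$ is \emph{fresh} at time $t$ if $\mu(t)<t_j\le t$.

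A policy $\pi$ sends one packet at a time, at a finite speed $s(t)\ge0$ of its choice. It may skip packets and interrupt transmissions. Its energy is $E_\pi=\int_0^TP(s(t))\,dt$, where $P:[0,\infty)\to[0,\infty)$ is increasing and convex, and $P(0)=0$. The policy is \emph{feasible} if $\Delta(t)<D$ for all $t\in[0,T]$.

We fix $W$, $D$ and $P$. An input $\sigma$ consists of the generation times, $\Delta(0)$ and $T$. A \emph{causal} policy is a deterministic policy that knows $\Delta(0)$ and $T$, but learns of each packet only when it is generated.

\begin{assumption}\label{as:input}
We consider only inputs that admit some feasible policy, causal or not, and that have $T\ge D-\Delta(0)$. For smaller $T$ no transmission is needed, and $\pi^g$ makes none.
\end{assumption}

Let $E^\star(\sigma)$ be the infimum of the energy over all feasible policies for $\sigma$, including those that know $\sigma$ in advance. The competitive ratio of a causal policy is
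\begin{align*}
\CR_\pi=\sup_\sigma \frac{E_\pi(\sigma)}{E^\star(\sigma)},
\end{align*}
with $\CR_\pi=\infty$ if $\pi$ is infeasible on some input. As in the lower bounds of \cite{sv}, the adversary chooses $T$ and $\Delta(0)$ along with the generation times.

\subsection{The Constraint as a Deadline}

Following \cite{sv}, we call $d(t)=\mu(t)+D$ the \emph{deadline} at time $t$. It never decreases, and feasibility means that $d(t)>t$ on $[0,T]$. Thus, whenever $d(t)\le T$, a feasible policy must deliver a fresh packet in $(t,d(t)]$.

\subsection{Property of Convex Power Function}

Let $e(x)=xP(W/x)$ be the energy of sending one packet at constant speed in time $x>0$.

\begin{lemma}\label{lem:jensen}
Sending $w$ given bits within an interval of length $x$ takes energy at least $xP(w/x)$. The function $e$ is continuous and non-increasing.
\end{lemma}

This standard consequence of Jensen's inequality is proved in Appendix \ref{app:jensen}.

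\section{Limitations of a Causal Policy $\pi$}

We first record a bound that no causal policy can beat.

\begin{theorem}\label{thm:lb}
In the model of Section \ref{sec:model}, every causal policy $\pi$ satisfies
\begin{align*}
\CR_\pi\ge\min\left\{\frac{5}{14}\cdot\frac{P(11\hat s/7)}{P(10\hat s/7)},\ \ \frac{9}{20}\cdot\frac{P(15\hat s/7)}{P(2\hat s)}\right\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lb}.
\end{IEEEproof}

\begin{remark}
Each term has the form $c_1P(c_2\hat s)/P(c_3\hat s)$ with $c_1\ge5/14>0.13$, $c_2-c_3=1/7>0.14$ and $c_2/c_3\ge15/14>1.07$. This gives \cite[Theorem 1]{sv}, whose constants likewise come from a minimum over several cases.
\end{remark}

\section{The Greedy Policy $\pi^g$}

The policy $\pi^g$ of \cite{sv} starts a transmission at time $r$ whenever the node is free, $d(r)\le T$, and some packet is fresh. It sends the newest packet, without interruption, at the constant speed $\max\{3W/D,\ W/(d(r)-r)\}$. Equivalently,
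\begin{align}\label{eq:end}
\text{a transmission that starts at $r$ ends at }\min\{r+D/3,\ d(r)\}.
\end{align}
We need one fact about this policy.

\begin{proposition}\label{prop:greedy}
If $\pi^g$ starts a transmission at time $r$, then for every $j\ge0$ with $t_j<r$,
\begin{align*}
d(r)\ge\min\{r+D/3,\ t_j+D\}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Since $d(r)\le T$, before time $r$ the node never idles while a packet is fresh. If no transmission ends at $r$, then either $r=0$ or the node was idle just before $r$. In both cases $\mu(r)\ge t_j$, so $d(r)\ge t_j+D$.

Otherwise a packet is delivered at $r$. Because $\pi^g$ always picks the newest packet, this packet waited only for the transmission, if any, that was in progress when it was generated. That transmission and its own each last at most $D/3$. Hence $\mu(r)\ge r-2D/3$, so $d(r)\ge r+D/3$.
\end{IEEEproof}

\begin{remark}[Feasibility of $\pi^g$]
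For $t\in(0,T]$, the last generation time $t_j<t$ satisfies $t_j+D>t$, since otherwise no policy would be feasible. Also $d(0)>0$. Proposition \ref{prop:greedy}, whose proof involves only earlier transmissions, therefore gives $d(r)>r$ at each successive start. So the speed is well defined, and \eqref{eq:end} gives $d(t)>t$ while the node transmits. While it idles, either $d(t)>T$, or no packet is fresh and $d(t)\ge t_j+D>t$.
\end{remark}

For $k=1,2,3$, define
\begin{align}\label{eq:rho}
\rho_k=\frac{(k+1)\,e(D/3)}{e\big((4-k)D/3\big)},
\end{align}
so that $\rho_1,\rho_2,\rho_3$ are the three terms of \eqref{eq:exact}, in that order. We can now state the main result.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, $\CR_{\pi^g}=\max\{\rho_1,\rho_2,\rho_3\}$. In particular,
\begin{align}\label{eq:bounds}
\frac{1.5P(3\hat s)}{P(1.5\hat s)}\le\CR_{\pi^g}\le\frac{4P(3\hat s)}{3P(\hat s)}<\frac{2P(3\hat s)}{P(\hat s)}+1 .
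\end{align}
\end{theorem}

\begin{remark}
For $P(s)=s^\alpha$ with $\alpha>1$, the ratio is $\max\{2\cdot3^{\alpha-1},\,3\cdot2^{\alpha-1},\,4\}$. All three terms matter. The first is the largest for $\alpha\ge2$, the third for $\alpha\le\log_2(8/3)$, and the second in between.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}

The left side of \eqref{eq:bounds} is $\rho_2$, and each $\rho_k$ is at most $4e(D/3)/e(D)=4P(3\hat s)/(3P(\hat s))$. It therefore suffices to show that $\CR_{\pi^g}=\max_k\rho_k$, which we do in two steps.

\subsection*{Step 1: Upper Bound on $\CR_{\pi^g}$}

Fix an input and any feasible policy $\pi$. Let $t_0=g_0<g_1<\dots<g_m$ be the successive values of $\mu$ under $\pi$, up to the first one with $g_m+D>T$. Such a value exists by feasibility, and $m\ge1$ by Assumption \ref{as:input}. For $1\le i\le m$, put $\ell_i=g_i-g_{i-1}$. Since $g_{i-1}+D\le T$, the policy $\pi$ must send the packet generated at $g_i$ within $[g_i,\,g_{i-1}+D]$. Hence $\ell_i<D$, and by Lemma \ref{lem:jensen},
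\begin{align}\label{eq:opt}
E_\pi\ge\sum_{i=1}^m e(D-\ell_i).
\end{align}

From here on, transmissions and deadlines are those of $\pi^g$. Every transmission carries a fresh packet, so it starts after $g_0$. Let \emph{group} $i$ consist of the transmissions that start in $(g_{i-1},g_i]$. By Proposition \ref{prop:greedy} and \eqref{eq:end}, one that starts at $r$ in this interval ends no earlier than
\begin{align*}
\min\{r+D/3,\ g_{i-1}+D\}.
\end{align*}
Since $r\le g_i$, it lasts at least $\min\{D/3,\,D-\ell_i\}$. Since $g_{i-1}+D>g_i$, the starts in group $i$ are at least $D/3$ apart, so there are at most $k_i=\lceil3\ell_i/D\rceil\in\{1,2,3\}$ of them.

At most one transmission starts at a time $r>g_m$, because its delivery moves the deadline to at least $g_m+D>T$. For it we have $d(r)\le T<g_m+D$, so Proposition \ref{prop:greedy} forces $d(r)\ge r+D/3$, and it lasts $D/3$. We add it to group $m$.

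The energy $E_i$ of group $i$ thus satisfies
\begin{align*}
\frac{E_i}{e(D-\ell_i)}\le(k_i+1)\max\left\{\frac{e(D/3)}{e(D-\ell_i)},\ 1\right\}\stackrel{(a)}{\le}\rho_{k_i},
\end{align*}
where $(a)$ holds because $e$ is non-increasing, and both $D-\ell_i$ and $D/3$ are at most $(4-k_i)D/3$. Summing over $i$ and using \eqref{eq:opt} gives $E_{\pi^g}\le(\max_k\rho_k)\,E_\pi$. As the input and $\pi$ were arbitrary, $\CR_{\pi^g}\le\max_k\rho_k$.

\subsection*{Step 2: Lower Bound on $\CR_{\pi^g}$}

Fix $k\in\{1,2,3\}$ and $0<\delta<D/6$, and put $a=\delta+(k-1)D/3$. Let $\Delta(0)=0$ and $T=a+D$. Generate packets at the $k$ times $\delta,\ \delta+D/3,\ \dots,\ a$, and one more at $a+\delta$.

The policy $\pi^g$ sends the first $k$ packets as they appear. Its deadline is then $a+D=T$, so it sends the last packet too, starting at $a+D/3$. At each start the deadline is at least $2D/3$ away, so every transmission lasts $D/3$ and $E_{\pi^g}=(k+1)e(D/3)$.

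An offline policy can send just the last packet, over $[a+\delta,D]$, which moves the deadline beyond $T$. Therefore
\begin{align*}
\CR_{\pi^g}\ge\frac{(k+1)\,e(D/3)}{e\big((4-k)D/3-2\delta\big)}\ \longrightarrow\ \rho_k\qquad\text{as }\delta\to0^+ .
\end{align*}
This completes the proof. \hfill\IEEEQED

\section{Conclusion}

For equal packet sizes and unrestricted speed, the guarantee of Saurav and Vaze follows from counting the starts of $\pi^g$ between the generation times of the packets that any feasible policy delivers. The count gives the exact competitive ratio, and inputs with at most four packets approach it. We have not revisited the extensions in \cite{sv} to a peak power limit and to unequal packet sizes. The best ratio attainable by a causal policy lies between the values in Theorems \ref{thm:lb} and \ref{thm:main}, and we do not determine it.

\appendices

\section{Proof of Lemma \ref{lem:jensen}}\label{app:jensen}

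Let $I$ be the interval, and let $u(t)$ be the speed at which the given bits are sent, with $u(t)=0$ at all other times. Since $P(0)=0$, the energy spent on these bits is $\int_IP(u(t))\,dt$. By Jensen's inequality, this is at least $xP(w/x)$.

Next, $e(x)=W\cdot P(s)/s$ at $s=W/x$. For convex $P$ with $P(0)=0$, the ratio $P(s)/s$ is continuous and non-decreasing on $(0,\infty)$, which gives the second claim.

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}

Let $\Delta(0)=D/20$ and $T=D$, so that $d(0)=19D/20$. Let $\sigma_1$ have generation times $\{0,D/4\}$, and let $\sigma_2$ have generation times $\{0,D/2\}$. On $\sigma_1$, it is feasible to send only the second packet, over $[D/4,19D/20]$. On $\sigma_2$, it is feasible to send both packets back to back at speed $2\hat s$. Hence
\begin{align*}
E^\star(\sigma_1)\le\frac{7D}{10}P(10\hat s/7),\qquad E^\star(\sigma_2)\le D\,P(2\hat s).
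\end{align*}
We may assume that $\pi$ is feasible on both inputs. Being causal, it sends the same number $b$ of bits in $[0,D/4)$ on both. Each energy estimate below is an application of Lemma \ref{lem:jensen}.

\emph{Case $b\ge11W/28$.} On $\sigma_1$, the policy spends at least $(D/4)P(11\hat s/7)$. Dividing by the bound on $E^\star(\sigma_1)$ gives the first term of the theorem.

\emph{Case $b<11W/28$.} Consider $\sigma_2$. If $\pi$ delivers the second packet by time $19D/20$, it spends at least $(9D/20)P(20\hat s/9)$. If not, it must deliver the first packet by then, and the second by time $D$. It then sends more than $45W/28$ bits in $[D/4,D]$, and spends at least $(3D/4)P(15\hat s/7)$. Since $20/9>15/7$, both amounts are at least $(9D/20)P(15\hat s/7)$. Dividing by the bound on $E^\star(\sigma_2)$ gives the second term.

\end{document}
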